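# EXPLORATION WITH MIXED BATCHES: MINIMAX REGRET OF EVERY RECEIPT IN ORDERED ADMISSION BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gate that reports only a summary of each batch seems able to hide the best action. In ordered admission bandits, reporting the parity of the survivor count can force linear regret, provided that each batch comes from a single arm. We ask what a receipt can hide from a submitter who mixes arms within a batch. We prove that no nonconstant randomized function of the count hides the optimum. When survival probabilities are bounded away from zero, minimax regret over $B$ batches of size $\tau$ is $\min\{B,\sqrt B/\omega\}$ up to a factor $\tau!\,e^{O(\tau)}$, where $\omega$ is the receipt's Hellinger diameter. Nearly periodic receipts show that the factorial is necessary. On the full class, every nonconstant receipt has minimax regret $\Theta(B^{1-1/N})$ for an explicit integer $N$. The values that occur are exactly $2,\dots,2\tau$, and parity has $N=2$. We also characterize when arm-dependent randomized response can restore concealment.

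## 1 INTRODUCTION

What a learner can infer depends on the queries it may form as well as on the answers it receives. In the ordered admission bandits of Anonymous (2027), a submitter sends a batch of candidates through a fixed gate and receives a function of the number admitted. That work solves the exploration program for identifiable, order-preserving releases. It also exhibits a release outside this class, even-batch parity, under which every policy has linear regret.

However, all of its batches are *pure*: their candidates come from one generator. A gate that only scores records cannot enforce this restriction, and the restriction matters. The parity example has $\tau=10$ and survival vectors $(.95,.9,.2)$ and $(.95,.9,.8)$. No pure batch distinguishes them. A batch with nine candidates from arm 2 and one from arm 3 is odd with probability $.54$ under the first and $.46$ under the second.

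We study whether a better designed receipt could withstand mixing. There are three difficulties. A receipt can be any randomized function of the count, so its law can have aliases and flat points of high order. Square-root regret requires information from batches that are themselves nearly optimal. Finally, near-zero survival can imitate a positive survival level even after mixing.

Our main contributions are:

- We prove a rigidity inequality for mixtures of two ordered arms. It implies that every nonconstant receipt reveals the optimum.
- We construct Mixed Duel Elimination (MDE). With survival bounded below, it attains square-root minimax regret and logarithmic instance regret for every nonconstant receipt. Its factorial dependence on batch size is unavoidable.
- We determine the minimax rate of every receipt on the full class, with no logarithmic gap.

## 2 RELATED WORK

**Ordered rewards and released observations.** Increasing scales with decreasing success probabilities come from rate adaptation (Combes et al., 2014). Corrupt bandits learn through known monotone feedback maps (Gajane et al., 2018). We take the model, the parity obstruction and the question of information location from Anonymous (2027). Its allocation theorem assumes injective releases, and its policy guarantee covers single-candidate counts and randomized response. Our guarantees cover every batch size and every nonconstant common receipt, using a larger action set.

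**Partial monitoring.** Finite games have four minimax rates (Bartók et al., 2014). With infinitely many outcomes, every exponent in $[1/2,1]$ occurs, and an information ratio determines it (Lattimore, 2022). Those results allow arbitrary mixtures of outcomes, whereas our argument rests on independence within a batch. Combinatorial partial monitoring assumes linear feedback and an observability condition (Lin et al., 2014; Chaudhuri & Tewari, 2016). Here feedback is nonlinear and observability is a conclusion.

**Pooled queries.** Padding a query to defeat a disclosure rule is the idea behind tracker attacks (Denning et al., 1979). Generalized group testing recovers a sparse set through a monotone function of a count (Cheng et al., 2022). Jain et al. (2027) compare two treatments from pooled counts. Our mixed laws are blossom values of a Bernstein polynomial, and Equation (2) is the classical subdivision identity (Ramshaw, 1989). The policy uses pairwise elimination, as in dueling bandits (Yue et al., 2012), with confidence levels in the style of Auer & Ortner (2010).

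## 3 METHOD

We first describe the laws that mixed batches produce. We then bound their separation and convert that bound into regret.

### 3.1 Problem Statement and Threat Model

**Ordered objective.** There are $K\ge2$ arms with known scales $0<r_1<\dots<r_K$, normalized so that $r_K=1$. Put $\gamma=\min_k(r_{k+1}-r_k)$. The class $\Theta_r$ contains the vectors $1>p_1\ge\dots\ge p_K>0$ for which $\mu_k=r_kp_k$ increases strictly up to a maximizer $s$ and decreases strictly afterwards. Write $\Delta_k=\mu_s-\mu_k$.

**Access and capabilities.** A decision is a vector $\mathbf n$ of nonnegative integers with sum $\tau$. It submits $n_k$ candidates from arm $k$, each admitted independently with probability $p_k$. A *receipt* $H=(H_0,\dots,H_\tau)$ is a list of laws on a finite alphabet. If $m$ candidates survive, the learner sees one draw from $H_m$. We delete symbols that no $H_m$ emits, and assume that the $H_m$ are not all equal. The learner knows $H$ and the horizon $B$. Define

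$$
\mathrm{Reg}_p(B)=\mathbb E_p\sum_{t=1}^B\sum_k n_k(t)\Delta_k,\qquad
R_B^\ell(H)=\inf_{\text{policies}}\ \sup_{p\in\Theta_r,\ p_K\ge\ell}\mathrm{Reg}_p(B).\tag{1}
$$

The case $\ell=0$ is the full class.

**Released law.** Let $h(x)$ be the receipt law when every candidate has survival probability $x$. Let $F_a(x,y)$ be the law when $a$ candidates have probability $x$ and $\tau-a$ have probability $y$. We use the Hellinger distance $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$ and the diameter
$$\omega=\omega(H)=\max_{m,m'}d(H_m,H_{m'})>0.$$
Let $\mathcal T_\ell=\{(x,y):\ell\le y\le x\le1\}$. For $u,v\in\mathcal T_0$ put $D(u,v)=\max_a d(F_a(u),F_a(v))$.

### 3.2 Geometry of mixed receipts

Suppose each candidate independently receives survival probability $x$ with probability $t$, and $y$ otherwise. Conditioning on how many receive $x$ gives

$$
\sum_{a=0}^\tau\binom\tau a t^a(1-t)^{\tau-a}F_a(x,y)=h\big(y+t(x-y)\big).\tag{2}
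$$

Pure batches reveal two points of the polynomial curve $h$. Mixed batches reveal the whole parametrized arc between them.

**Theorem 1 (Rigidity).** *Let $u=(x,y)$ and $v=(x',y')$ lie in $\mathcal T_0$, and put $W=\max\{x-y,\ x'-y'\}$. Every receipt satisfies*

$$
D(u,v)\ \ge\ \frac{W^{\tau-1}}{54^\tau\,\tau!}\ \omega\ \|u-v\|_\infty .\tag{3}
$$

**Why order is sufficient.** Two nondegenerate arcs coincide only if $h$ is invariant under the affine map between their intervals. For a nonconstant polynomial, that map must be the identity or a reflection. A reflection reverses survival order and is therefore excluded. Order is also needed: under even-batch parity, $p$ and $1-p$ give the same law for every batch. Appendix A.2 proves the quantitative statement.

**Corollary 1 (No receipt hides the optimum).** *Two instances in $\Theta_r$ that give the same law to every two-arm batch have the same optimum.*

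If either vector is nonconstant, each arm belongs to a pair with unequal survival, and Theorem 1 makes the two vectors equal. If both are constant, both have optimum $K$.

### 3.3 From rigidity to a learning policy

For arms $i<j$ put $G(x,y)=r_ix-r_jy$. Since the scales differ,

$$
G(x,y)\ge0\quad\Longrightarrow\quad x-y\ge\gamma x.\tag{4}
$$

Thus a tie in utility forces a separation in survival. Two competing arms supply the arc needed to compare them.

**Mixed Duel Elimination.** Each pair $i<j$ runs a *duel*. One round plays each of its $\tau+1$ compositions once. Stages have lengths $n=1,2,4,\dots$ and use fresh rounds. After a stage, the duel estimates each $F_a$ by $\widehat F_a$ and sets $\widehat D(v)=\max_a d(\widehat F_a,F_a(v))$. Appendix A.3 supplies estimators and a universal $A\ge1$ such that, at the true pair $u=(p_i,p_j)$,

$$
\Pr\{n\widehat D(u)^2>A\tau\xi\}\le e^{-\xi}\qquad(\xi\ge1).\tag{5}
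$$

The confidence set is
$$\mathcal C=\{v\in\mathcal T_\ell:\ n\widehat D(v)^2\le A\tau\xi_n\},\qquad \xi_n=2+\log^+(B/n).$$
The echo rule below is used only when $\ell=0$ and is defined in Section 3.4.

**Algorithm 1** Mixed Duel Elimination (MDE), stopped after $B$ batches

```
Activate every arm; start every duel at stage n = 1.
while at least two arms are active do
    Play one round of each duel between active arms (a sweep).
    for each such duel i < j whose stage is complete do
        if G < 0 throughout C then i loses
        else if G > 0 throughout C then j loses
        else if ℓ = 0 and the echo rule fires then i loses
        else start the next stage.
    Take the verdicts one at a time. Deactivate the loser
    if both arms of that duel are still active.
Play pure batches of the remaining arm.
```

**Theorem 2 (Survival bounded below).** *Fix $r$ and $0<\ell<r_{K-1}$. There are $c,C>0$, depending only on $r$ and $\ell$, such that for all $\tau$, $B$ and $H$,*

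$$
c\,\min\Big\{B,\frac{\sqrt B}{\omega}\Big\}\ \le\ R_B^\ell(H)\ \le\ C^\tau\tau!\,\min\Big\{B,\frac{\sqrt B}{\omega}\Big\}.\tag{6}
$$

*MDE attains the upper bound. It also has regret $O(\log B)$ for every fixed receipt and every fixed instance with $p_K\ge\ell$.*

The condition on $\ell$ ensures that the last two arms can tie. The constants do not depend on the alphabet. At a fixed batch size, receipts of equal diameter are therefore equally hard up to constants, however their pure laws alias or flatten.

**Proposition 1 (The factorial is necessary).** *In the setting of Theorem 2, there are $c,C>0$ such that, for every large $\tau$, some binary receipt has $\omega\ge c$ and*
$$R_B^\ell(H)\ge c\,\tau B\qquad\text{for all } B\le(\tau!/C^\tau)^2 .$$

At the largest such horizon, the upper bound in Equation (6) is tight up to $e^{O(\tau)}$. The construction is a truncated sine wave. A nonconstant polynomial cannot be periodic, but it can be periodic up to a factorially small error.

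### 3.4 The exact rate on the full class

Equation (4) gives little separation when survival is close to zero. Two integers describe what a receipt can hide there. Write $\operatorname{ord}\phi=j$ when $\phi(t)\asymp t^j$ as $t\downarrow0$. Define

$$
\nu=\operatorname{ord}\,d^2\big(h(t),h(0)\big),\qquad
\sigma=\max_{X,\lambda}\ \operatorname{ord}\,d^2\big(h(t),h(X+\lambda t)\big).\tag{7}
$$

The maximum is over $X\in(0,1]$ and $\lambda\ge0$, with $\lambda=0$ if $X=1$.

The order $\nu$ measures how strongly the receipt suppresses small counts. Call $X>0$ an *echo* if $h(X)=h(0)$. Without an echo, $\sigma=0$. With one, $\sigma\ge\nu$ measures how closely a positive survival level can imitate survival near zero.

**Theorem 3 (Classification of receipts).** *Fix $r$, $\tau$ and $H$, and put $N=\max\{2,\ \nu,\ \sigma+1\}$. Then*

$$
R_B^0(H)=\Theta\big(B^{1-1/N}\big).\tag{8}
$$

*As $H$ varies, $N$ takes exactly the values $2,3,\dots,2\tau$. Binary receipts realize all of them.*

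**Why an echo adds one to the order.** Suppose arm $K$ returns the law $h(0)$. It may never pass, in which case an earlier arm with survival $\varepsilon$ is slightly better. Alternatively, every arm may pass with probability near $X$, in which case arm $K$ is much better. Checking takes about $\varepsilon^{-\sigma}$ batches, each at constant cost in the second world. Declining to check costs about $B\varepsilon$ in the first. These costs balance at $B^{1-1/(\sigma+1)}$.

**The echo rule.** MDE resolves this asymmetry in favor of the larger scale. Let $g>0$ be the constant in Lemma 5. At stages $n\ge B^{1-1/N}$, the rule fires if some $v\in\mathcal T_0$ has $G(v)\le-g$ and $n\widehat D(v)^2\le2A\tau$.

Neither upper bound uses unimodality. Both also cover receipts that depend on the positions of the survivors, provided $h$ is nonconstant. Shuffling each batch turns such a receipt into a count receipt with the same $h$.

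## 4 EXAMPLES AND LIMITS

### 4.1 Standard receipts

Table 1 evaluates Equation (7). Its last two rows realize every even and every odd value of $N$ in Theorem 3.

**Table 1:** Minimax regret on the full class. A noisy bit is flipped with a fixed probability in $(0,1/2)$.

| Receipt | $\nu$ | $\sigma$ | $R_B^0$ |
|---|---|---|---|
| Full count, sampled bit, any survivor | 1 | 0 | $B^{1/2}$ |
| Parity, odd $\tau$ | 1 | 0 | $B^{1/2}$ |
| Parity, even $\tau$ | 1 | 1 | $B^{1/2}$ |
| Noisy parity, even $\tau$ | 2 | 2 | $B^{2/3}$ |
| At least $j$ survivors, $2\le j\le\tau$ | $j$ | 0 | $B^{1-1/j}$ |
| Noisy "at least $j$", $1\le j\le\tau$ | $2j$ | 0 | $B^{1-1/(2j)}$ |
| Bit with pure mean $\frac12+\frac14t^j(1-t)$, $1\le j<\tau$ | $2j$ | $2j$ | $B^{1-1/(2j+1)}$ |

In each row with $\sigma>0$, the only echo is $X=1$, so $\sigma=\nu$. The last row defines a valid receipt by Equation (10).

### 4.2 Restricting the mixtures

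One foreign candidate resolves the parity example. A guarantee for all receipts needs every mixing ratio.

**Proposition 2 (No ratio can be dropped).** *Fix $a\in\{1,\dots,\tau\}$ and forbid the batches with $n_K=a$. Then some nonconstant binary receipt forces linear minimax regret on the class of Theorem 2.*

### 4.3 Heterogeneous releases

Suppose the gate can recognize generators. Before counting, it flips each admission bit from arm $k$ with a known probability $\beta_k\in[0,1/2)$. Say that this interface *conceals* if two instances with different optima give the same law to every batch.

**Proposition 3 (When heterogeneity restores concealment).** *There exist $K$, $r$ and $\beta$ for which $H$ conceals if and only if $h$ fails to be injective on at least one of $(0,1/2]$ and $[1/2,1)$.*

In particular, no choice of flip probabilities makes parity conceal.

### 4.4 Information location

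For its homogeneous identifiable releases, Anonymous (2027, Corollary 1) shows that the optimum's neighbors are the cheapest information sources. Mixing changes this conclusion for the any-survivor bit. Let $Q_{\mathbf n,p}$ be the law released by batch $\mathbf n$. For a menu $\mathcal N$ of batches, the allocation program of Graves & Lai (1997) has value

$$
V_{\mathcal N}=\inf_{\eta\ge0}\Big\{\sum_{\mathbf n\in\mathcal N}\eta_{\mathbf n}\sum_kn_k\Delta_k:\ \inf_{q}\sum_{\mathbf n\in\mathcal N}\eta_{\mathbf n}\mathrm{KL}(Q_{\mathbf n,p}\|Q_{\mathbf n,q})\ge1\Big\},\tag{9}
$$

where $q\in\Theta_r$ has $q_s=p_s$ and a different optimum.

**Proposition 4 (An exponential price of locality).** *Use the any-survivor bit and fix $p\in\Theta_r$ with $s\le K-2$. There are $c,C>0$, independent of $\tau$, such that the menu of all batches satisfies*
$$c\,(1-p_K)^{-\tau}\le V_{\mathcal N}\le C\tau\,(1-p_K)^{-\tau}.$$
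*The menu of pure batches, and the menu of all mixtures of $s$ and its neighbors, both have $V_{\mathcal N}\ge c\,(1-p_{s+1})^{-\tau}$.*

Since $p_K<p_{s+1}$, the penalty is exponential in $\tau$. Padding with arm $K$ makes the bit saturate less, although the pure-batch allocation never uses that arm.

## 5 CONCLUSION

Against a submitter who mixes ordered arms, a common nonconstant receipt can delay learning but cannot prevent it. With survival bounded below, its effect is determined by its diameter and a factor that is at worst factorial in batch size. On the full class, suppression of small counts and echoes of zero determine the exact exponent. We have not optimized the dependence on $K$ or the computation of the estimators. Proposition 4 compares allocation programs and does not construct a policy attaining their values.

## A PROOFS

### A.1 Established tools

**Bernstein coefficients.** For $f=\sum_{j\le\tau}f_jt^j$ put $\|f\|_1=\sum_j|f_j|$. Its coefficients in the basis $\binom\tau at^a(1-t)^{\tau-a}$ are $\bar f_a=\sum_jf_j\binom aj/\binom\tau j$. These weights lie in $[0,1]$, and the basis polynomials have total norm $3^\tau$. Hence

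$$
\max_a|\bar f_a|\le\|f\|_1\le3^\tau\max_a|\bar f_a|,\qquad \max_a\bar f_a-\min_a\bar f_a\le\|f'\|_1.\tag{10}
$$

The coordinate $h_z$ of $h$ at symbol $z$ has Bernstein coefficients $H_m(z)$.

**Divergences.** The function $d^2$ is jointly convex and lies within a factor two of $\sum_z(P_z-Q_z)^2/(P_z+Q_z)$. Also $|P_z-Q_z|\le2d(P,Q)$ and $d^2\le\mathrm{KL}\le\chi^2$. If $P\le2Q$ coordinatewise, then $\chi^2(P\|Q)\le6d^2(P,Q)$.

**Two-level instances.** Write $[x,y]=(x,\dots,x,y)$. If $1>x\ge y>0$ and $y\ne r_{K-1}x$, this vector lies in $\Theta_r$. Its optimum is $K$ when $y>r_{K-1}x$, and $K-1$ otherwise.

Suppose every arm $k<K$ has gap at least $\Delta$ under $p$, and arm $K$ has gap at least $\Delta$ under $q$. Apply the Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore & Szepesvári, 2020, Theorem 14.2) to whether half the candidates come from arm $K$. This gives

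$$
\mathrm{Reg}_p(B)+\mathrm{Reg}_q(B)\ge\tfrac14\tau B\Delta\,e^{-I},\tag{11}
$$

where $I$ is the KL divergence between the histories, in either direction. By the chain rule, $I$ is the expected sum of the per-batch divergences.

### A.2 Proof of rigidity

**Lemma 1 (Polynomial rigidity).** *In the notation of Theorem 1, put $w=x-y$ and $w'=x'-y'$. For every real polynomial $f$ of degree at most $\tau$, the polynomial $E(t)=f(y+wt)-f(y'+w't)$ satisfies*
$$\|E\|_1\ge\frac{W^{\tau-1}\|u-v\|_\infty}{2\cdot3^\tau\tau!}\,\|f'\|_1 .$$

*Proof.* Put $l_0=y-y'$ and $l_1=w-w'$. For $\theta\in[0,1]$ let $y_\theta=y'+\theta l_0$ and $w_\theta=w'+\theta l_1$. Then
$$E(t)=(l_0+l_1t)\,b(t),\qquad b(t)=\int_0^1f'(y_\theta+w_\theta t)\,d\theta .$$
Write $f'=\sum_{j<\tau}e_jt^j$. The coefficients of $b$ are
$$b_i=\sum_{j\ge i}\binom ji e_j\int_0^1y_\theta^{\,j-i}w_\theta^{\,i}\,d\theta .$$
Order gives $w_\theta\ge0$ and $\int_0^1w_\theta^i\,d\theta\ge W^i/(i+1)$. Also $0\le y_\theta\le1$.

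Choose $i<\tau$ to maximize $3^ii!\,|e_i|$, and call the maximum $M$. Then $\|f'\|_1\le e^{1/3}M\le\frac32M$, and
$$\sum_{j>i}\binom ji|e_j|\le|e_i|\sum_{n\ge1}\frac{3^{-n}}{n!}\le\frac{|e_i|}2 .$$
Consequently
$$|b_i|\ge\frac{W^i|e_i|}{2(i+1)}=\frac{W^iM}{2\cdot3^i(i+1)!}\ge\frac{W^{\tau-1}\|f'\|_1}{3^\tau\tau!}.$$

The coefficients of $E$ are $E_j=l_0b_j+l_1b_{j-1}$. If $|l_0|\ge|l_1|$, then $|l_0b_j|\le|E_j|+|l_0b_{j-1}|$, so induction gives $|l_0b_i|\le\|E\|_1$. Otherwise, induction from the top degree gives $|l_1b_i|\le\|E\|_1$. Finally, $\max\{|l_0|,|l_1|\}\ge\|u-v\|_\infty/2$. □

**Proof of Theorem 1.** Fix a symbol $z$. Let $M_z$ and $m_z$ be the largest and smallest of $H_0(z),\dots,H_\tau(z)$. Apply Lemma 1 to $f=h_z$. By Equation (2), $E$ has Bernstein coefficients $F_a(u)(z)-F_a(v)(z)$. Equation (10) gives
$$\max_a|F_a(u)(z)-F_a(v)(z)|\ge\kappa(M_z-m_z),\qquad \kappa=\frac{W^{\tau-1}\|u-v\|_\infty}{2\cdot9^\tau\tau!}.$$
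All these probabilities are at most $M_z$. Therefore
$$\max_a\Big|\sqrt{F_a(u)(z)}-\sqrt{F_a(v)(z)}\Big|\ge\frac{\kappa(M_z-m_z)}{2\sqrt{M_z}}\ge\frac\kappa2\big(\sqrt{M_z}-\sqrt{m_z}\big).$$
Square, bound the maximum by the sum over $a$, and sum over $z$. The result is $(\tau+1)D(u,v)^2\ge\kappa^2\omega^2/4$. Since $4\sqrt{\tau+1}\le6^\tau$, Equation (3) follows. □

### A.3 Estimation and regret accounting

We use the Le Cam–Birgé theorem (Le Cam, 1973; Birgé, 1983; 2006) in the following form. Suppose every Hellinger ball in a class $\mathcal M$ can be covered by $e^V$ balls of half its radius, where $V\ge1$. Then some estimator from $n$ independent observations satisfies
$$\Pr_P\{n\,d^2(\widehat P,P)>A_0(V+\xi)\}\le e^{-\xi}$$
for all $P\in\mathcal M$ and $\xi>0$, with $A_0\ge1$ universal.

**Lemma 2 (Alphabet-free entropy).** *The convex hull of $H_0,\dots,H_\tau$ has this covering property with $V=6\tau$.*

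*Proof.* A ball $\mathcal B$ of radius $\eta$ in the hull is compact and convex, with dimension at most $\tau$. Take a maximal $\zeta$-separated subset of $\mathcal B$ in the norm whose unit ball is $\mathcal B-\mathcal B$, with $\zeta=1/192$. By volume comparison, it has at most $(1+2/\zeta)^\tau\le e^{6\tau}$ points. Each $Q\in\mathcal B$ satisfies $Q-P=\zeta(U-U')$ for a selected point $P$ and some $U,U'\in\mathcal B$.

Coordinatewise, put $e=|\sqrt Q-\sqrt P|$ and $w=|\sqrt U-\sqrt P|+|\sqrt{U'}-\sqrt P|$. Then
$$e\,\max\{e,\sqrt P\}\le|Q-P|\le\zeta w(2\sqrt P+w).$$
Where $w\le\sqrt P$, this gives $e\le3\zeta w$. Elsewhere it gives $e^2\le3\zeta w^2$. The latter bound therefore holds everywhere. Since $\|w\|_2\le4\eta$, we obtain $d^2(P,Q)\le48\zeta\eta^2=\eta^2/4$. □

Every $F_a(u)$ lies in this hull. A union bound over $a$ proves Equation (5) with $A=8A_0$.

Give each duel its own infinite stream of observations. Let $L$ be its number of rounds if it is never interrupted. Call its verdict *wrong* if the strictly better arm loses. At its true pair $u$, define
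$$\mathrm{Risk}=|G(u)|\big(\mathbb E\min\{L,B\}+B\Pr(\text{wrong})\big),$$
$$S=\inf\{D(u,v):\ v\in\mathcal T_\ell,\ G(u)G(v)\le0\}.$$

**Lemma 3 (From duels to regret).**

1. *MDE has $\mathrm{Reg}_p(B)\le K^2\tau^2\sum_{i<j}\mathrm{Risk}_{ij}$.*
2. *A duel gives a wrong verdict through $\mathcal C$ with probability at most $\mathbb EL/B$.*
3. *If $S>0$, then $\min\{B,\mathbb EL\}\le C\sqrt{\tau B}/S$ for a universal $C$. For fixed $S$ and $\tau$, $\mathbb EL=O(\log B)$.*

*Proof.* (1) Split the gap of a played arm $k$ as $(\mu_s-\mu_b)+(\mu_b-\mu_k)$, where $b$ is the best active arm. The best active utility falls only through a wrong verdict, and by at most that duel's $|G|$. Thus the first term is at most $\sum_{i<j}|G_{ij}|\mathbf 1\{\text{duel }ij\text{ is wrong}\}$.

During sweep $t$, either $k=b$ or their duel is still running. So the second term is at most $\sum_{i<j}|G_{ij}|\mathbf 1\{L_{ij}\ge t\}$. It vanishes once a single arm remains. There are $\tau B$ candidates in total, at most $B$ sweeps, and at most $K^2\tau^2$ candidates per sweep. Summing proves the claim.

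(2) Such a verdict requires $u\notin\mathcal C$. Given that stage $n$ starts, this has probability at most $e^{-\xi_n}\le\min\{1/4,n/B\}$. Sum over stages and use $\mathbb EL=\sum_nn\Pr(\text{stage }n\text{ starts})$.

(3) Let $n_*$ be the first stage length with $4A\tau\xi_n/n<S^2$. From that stage onward, $u\in\mathcal C$ forces a verdict, by the triangle inequality. Each such stage ends the duel with probability at least $3/4$. Hence
$$\mathbb EL\le n_*+\sum_{l\ge0}2^l4^{-l}n_*=3n_* .$$
For fixed $S$ and $\tau$, $n_*=O(\log B)$. For $n\le B$ we have $\xi_n\le2B/n$, which gives $\min\{B,n_*\}\le2\sqrt{8A\tau B}/S$. □

### A.4 Survival bounded below

Constants in this subsection depend only on $r$ and $\ell$. Fix a tie point $(x_0,y_0)$ with $\ell<y_0=r_{K-1}x_0$ and $x_0<1$.

**Upper bound in Theorem 2.** Let $u,v\in\mathcal T_\ell$ have $G(u)G(v)\le0$. Equation (4) gives $W\ge\gamma\ell$. Also $|G(u)|\le|G(u)-G(v)|\le2\|u-v\|_\infty$. Theorem 1 therefore yields
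$$S\ge\frac{(\gamma\ell)^{\tau-1}\,\omega\,|G(u)|}{2\cdot54^\tau\tau!}.$$
Duels with $G(u)=0$ have zero risk. For the others, Lemma 3 gives $\mathrm{Risk}\le2|G(u)|\min\{B,\mathbb EL\}$. Part (3) of that lemma then gives both the bound $C^\tau\tau!\sqrt B/\omega$ and the logarithmic bound. Regret is also always at most $\tau B$.

**Lower bound in Theorem 2.** Take $p=[x_0,y_0+\varepsilon]$ and $q=[x_0,y_0-\varepsilon]$, where
$$\varepsilon=\frac{c_0}{\tau}\min\Big\{1,\frac1{\omega\sqrt B}\Big\}$$
and $c_0$ is small. Fix any batch, and let $\pi,\pi'$ be its count laws under $p,q$. Each admission bit has likelihood ratio $1+O(\varepsilon)$. Hence $|\pi'_m-\pi_m|\le\zeta\pi_m$ with $\zeta=O(\tau\varepsilon)$.

The released laws $P,P'$ satisfy $P'-P=\sum_m(\pi'_m-\pi_m)(H_m-P)$. Coordinatewise, $\sum_m\pi_m(\sqrt{H_m}+\sqrt P)^2\le4P$. Cauchy–Schwarz now gives
$$(P'-P)^2\le4\zeta^2P\sum_m\pi_m\big(\sqrt{H_m}-\sqrt P\big)^2 .$$
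By convexity, $d(H_m,P)\le\omega$. Thus $\chi^2(P'\|P)\le4\zeta^2\omega^2=O(1/B)$. Equation (11) with $\Delta=\varepsilon$ finishes the proof. □

**Proof of Proposition 1.** Fix a small $b>0$ and put $(x,y)=(x_0-b/2,\ y_0-b/2)$. The instances $q=[x,y]$ and $p=[x+b,y+b]$ belong to the class. Their optima are $K-1$ and $K$, with gaps $(1-r_{K-1})b/2$.

Let $\varphi=2\pi/b$, and let $f$ be the degree-$\tau$ Taylor polynomial of $\sin(\varphi t)$ at zero. Release a bit with pure mean $\frac12+\frac14e^{-\varphi}f(t)$. Since $\|f\|_1\le e^\varphi$, Equation (10) puts every $H_m(1)$ in $[1/4,3/4]$. Since $f(0)=0$ and $f(b/4)\to1$, we have $\omega\ge d(h(b/4),h(0))\ge c$ for large $\tau$.

Put $w=x-y$. The sine has period $b$, so $f(y+b+wt)-f(y+wt)$ is a difference of two Taylor tails. Because $x+b\le1$, its coefficient norm is at most
$$2\sum_{j>\tau}\frac{\varphi^j}{j!}\le\frac{2e^\varphi\varphi^{\tau+1}}{(\tau+1)!}.$$
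By Equations (2) and (10), the mean of every batch differs between $p$ and $q$ by at most $C^\tau/\tau!$. Its KL divergence is $O((C^\tau/\tau!)^2)$. Equation (11) applies throughout the stated range of $B$. □

### A.5 The full class

Constants may now depend on $r$, $\tau$ and $H$.

**The orders are finite integers.** Each squared distance in Equation (7) is comparable to a rational function of $t$. Some coordinate $f=h_z$ is nonconstant, which gives $1\le\nu\le2\tau$. For this coordinate,
$$f(X+\lambda t)-f(t)=\big(X+(\lambda-1)t\big)\int_0^1f'\big(\theta X+(1-\theta+\theta\lambda)t\big)\,d\theta .$$
Since $\lambda\ge0$, the integral is a nonzero polynomial with the same degree as $f'$. Since $X>0$, the product vanishes to order at most $\tau-1$ at zero. Thus $\sigma\le2\tau-2$ and $N\le2\tau$. Table 1 realizes every value from $2$ to $2\tau$.

**Thinning.** For $x\in(0,1]$ define the receipt $H^x$ by $H^x_m=F_m(x,0)$. It retains each survivor with probability $x$ and then applies $H$. The instance $xp$ under $H$ therefore has the same observations as $p$ under $H^x$.

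**Lemma 4 (Thinned diameter).** *We have $\omega(H^x)^2\asymp x^\nu$ on $(0,1]$.*

*Proof.* Let $h_z-h_z(0)$ vanish to order $j_z$ at zero, with $j_z=\infty$ if $h_z$ is constant. Put $\nu_z=2j_z$ if $h_z(0)>0$, and $\nu_z=j_z$ otherwise. Then $\nu=\min_z\nu_z$. Equation (10), applied to $h_z(xt)-h_z(0)$, gives $|H^x_m(z)-H_0(z)|=O(x^{j_z})$. So symbol $z$ contributes $O(x^{\nu_z})$ to $d^2(H_m^x,H_0)$. This proves the upper bound.

For small $x$, the lower bound follows from $H^x_\tau=h(x)$ and $H_0^x=h(0)$. Elsewhere, $\omega(H^x)$ is continuous and positive, because $t\mapsto h(xt)$ is nonconstant. □

**Lemma 5 (Separation on the full triangle).** *There are $g,c>0$ such that, for every pair of arms and all $u,v\in\mathcal T_0$:*

1. *If $G(u)>0$ and $G(v)\le-g$, then $D(u,v)^2\ge c\,G(u)^{N-1}$.*
2. *If $G(u)>-g$ and $G(u)G(v)\le0$, then $D(u,v)^2\ge c\,|G(u)|^N$.*

*Proof.* Choose $0<g\le\gamma/2$ and $c_1,c_2>0$ so that

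$$
c_1t^{\nu/2}\le d(h(t),h(0))\le c_2t^{\nu/2}\qquad(0\le t\le2g/\gamma).\tag{12}
$$

(1) Write $u=(x,y)$ and $v=(x',y')$. Since $G(u)\le x\le1$ and $\sigma\le N-1$, it suffices to prove $D^2\ge cx^\sigma$. Suppose instead that $D^2=o(x^\sigma)$ along a sequence of such pairs. We pass to convergent subsequences as needed.

*The limit is an echo.* The limits of $u$ and $v$ are distinct and at $D$-distance zero. This contradicts Theorem 1 if $\tau=1$. Otherwise, Theorem 1 puts both limits on the diagonal. The signs of $G$ then force $u\to(0,0)$ and $v\to(X,X)$, with $X>0$ and $h(X)=h(0)$. In particular, $\sigma\ge\nu$.

Let $\psi$ be the affine map with $\psi(y)=y'$ and $\psi(x)=x'$, and write $\psi(xt)=X+a+bt$. Equation (4) gives $0\le b\le(x'-y')/\gamma$. Also $X+a+b=x'$. Hence $a,b\to0$. For $t\in J=[1-\gamma,1]$, the point $xt$ lies in $[y,x]$. Equation (2) and convexity give

$$
\sup_{t\in J}d^2\big(h(X+a+bt),\,h(xt)\big)\le D^2=o(x^\sigma).\tag{13}
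$$

*The slope converges.* Choose $z$ with $\nu_z=\nu$. As $t\to0$, write
$$h_z(t)-h_z(0)\sim\alpha t^m,\qquad h_z(X+t)-h_z(X)\sim\alpha't^{m'},$$
with $\alpha,\alpha'\ne0$. Equation (13) implies $h_z(X+a+bt)-h_z(xt)=o(x^m)$ uniformly on $J$. Indeed, if $h_z(0)>0$, then $\sigma\ge\nu=2m$. If $h_z(0)=0$, then $\sigma\ge\nu=m$, and the two square roots are $O(x^{m/2})$ and differ by $o(x^{m/2})$.

Therefore $\alpha'(a+bt)^{m'}/x^m\to\alpha t^m$ uniformly on $J$. The affine functions $(a+bt)/x^{m/m'}$ are bounded there. They have a subsequential limit $a_0+\lambda t$, which satisfies
$$\alpha'(a_0+\lambda t)^{m'}=\alpha t^m .$$
This identity and $b\ge0$ force $m'=m$, $a_0=0$ and $\lambda>0$. Thus $a/x\to0$ and $b/x\to\lambda$. Eventually $X<X+a+b=x'\le1$, so $X<1$.

*The contact order gives a contradiction.* Since $0<X<1$, the law $h(X)=h(0)$ has full support. Near it, Hellinger and Euclidean distances are comparable. By the definition of $\sigma$, the vector polynomial $h(X+\lambda t)-h(t)$ has a nonzero coefficient at some degree $j\le\sigma/2$.

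By Equation (13), the polynomial $h(X+a+bt)-h(xt)$ is $o(x^j)$ on $J$. Its degree is bounded, so its coefficients are also $o(x^j)$. Yet its degree-$j$ coefficient divided by $x^j$ equals
$$\frac{(b/x)^j\,h^{(j)}(X+a)-h^{(j)}(0)}{j!},$$
which converges to that nonzero coefficient. This proves (1).

(2) Assume $G(u)\ne0$. Part (1) covers $G(v)\le-g$, so assume that both pairs have $G\ge-g$. Relabel them $(x^+,y^+)$ and $(x^-,y^-)$, with $G\ge0$ and $G\le0$ respectively. Put $\bar x=\max\{x^+,x^-\}$ and $\delta=\|u-v\|_\infty$. Then $|G(u)|/2\le\delta\le\bar x\le1$. Fix $\eta\in(0,\gamma/2]$ with $c_2(\eta/\gamma)^{\nu/2}\le c_1/2$.

If $W\ge\eta\bar x$, apply Theorem 1 to $H^{\bar x}$ and the pairs $u/\bar x$, $v/\bar x$. Lemma 4 gives
$$D^2\ge c\,\delta^2\bar x^{\nu-2}\ge c\,\delta^{\max\{2,\nu\}}\ge c\,\delta^N .$$

If $W<\eta\bar x$, Equation (4) gives $x^+<\eta\bar x/\gamma$. Hence $x^-=\bar x$ and $y^-\ge(1-\eta)\bar x$. It follows that $-g\le G(x^-,y^-)\le-\gamma\bar x/2$, so $\bar x\le2g/\gamma$. Equation (12) now yields
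$$D\ge d\big(h(x^-),h(x^+)\big)\ge\tfrac12c_1\bar x^{\nu/2}\ge\tfrac12c_1\delta^{N/2}.\qquad\square$$

**Upper bound in Theorem 3.** Put $\varepsilon=B^{-1/N}$, so that $B\varepsilon=\varepsilon^{1-N}$. By Lemma 3(1), it suffices to bound each duel's risk by $O(B\varepsilon)$. Write $G=G(u)$. The bound is immediate when $|G|\le\varepsilon$, so assume $|G|>\varepsilon$.

Suppose $G\le-g$. By Equation (5) and the echo rule, each stage with $n\ge B\varepsilon$ ends the duel with probability at least $3/4$. Hence $\mathbb EL=O(B\varepsilon)$. The echo rule cannot be wrong here, and Lemma 3(2) bounds the other errors.

Suppose $G>-g$. Lemma 5(2) gives $S\ge c|G|^{N/2}$. By Lemma 3, the duel's length and its errors through $\mathcal C$ contribute at most
$$C\sqrt B\,|G|^{1-N/2}\le C\sqrt B\,\varepsilon^{1-N/2}=CB\varepsilon .$$
The echo rule can be wrong only if $G>0$. If it then fires at stage $n$, Lemma 5(1) gives
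$$c\,G^{(N-1)/2}\le\widehat D(u)+\sqrt{2A\tau/n}.$$
Equation (5) implies $\mathbb E\widehat D(u)^2=O(1/n)$. By Markov's inequality, this event has probability $O(1/(nG^{N-1}))$. Summing over dyadic $n\ge\varepsilon^{1-N}$ gives $O((\varepsilon/G)^{N-1})$. Multiplying by $BG$ gives $O(B\varepsilon)$, since $N\ge2$.

**Lower bound in Theorem 3.** Theorem 2, with $\ell=r_{K-1}/2$, covers $N=2$.

For $N=\nu$, put $\varepsilon=B^{-1/\nu}$. Thinning, Theorem 2 and Lemma 4 give
$$R_B^0(H)\ge\varepsilon R_B^\ell(H^\varepsilon)\ge c\,\varepsilon\min\{B,\ \sqrt B\,\varepsilon^{-\nu/2}\}=cB^{1-1/\nu}.$$

For $N=\sigma+1$, take a maximizing $(X,\lambda)$ in Equation (7) and let $B$ be large. Put
$$\varepsilon=B^{-1/N},\qquad p=[X+\lambda\varepsilon,\ X],\qquad q=[\varepsilon,\ 0].$$
These vectors lie in the closure of $\Theta_r$. The regret of a fixed policy is continuous in the instance, so they may be used in the lower bound. A pure batch of arm $K$ has the same law $h(X)=h(0)$ under both.

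Every other batch has $\mathrm{KL}(Q_{\mathbf n,p}\|Q_{\mathbf n,q})=O(\varepsilon^\sigma)$, as two cases show.

- If $X<1$, both laws approach a law of full support. Their difference is a Bernstein coefficient of $h(X+\lambda\varepsilon t)-h(\varepsilon t)$. By Equation (10), it is $O(\varepsilon^{\sigma/2})$.
- If $X=1$, then $\lambda=0$ and $\sigma=\nu$. The two laws are $H_\tau=H_0$ and some $H_m^\varepsilon$, which satisfies $H_m^\varepsilon\ge(1-\varepsilon)^\tau H_0\ge H_0/2$. The claim follows from $\chi^2\le6d^2$ and Lemma 4.

Under $p$, each of these batches costs at least a positive constant. The divergence between the histories is therefore at most $C\varepsilon^\sigma\mathrm{Reg}_p(B)$. Either $\mathrm{Reg}_p(B)\ge\varepsilon^{-\sigma}=B\varepsilon$, or this divergence is bounded. In the second case, Equation (11) with $\Delta=r_{K-1}\varepsilon$ gives regret $\Omega(B\varepsilon)$ on one of the two instances. □

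### A.6 Restricted menus, heterogeneous releases and locality

**Proof of Proposition 2.** Fix the instances $[x_0,y_0\pm\varepsilon]$ from Appendix A.4, with a small constant $\varepsilon$. The law of a batch depends only on $n_K$, and the two laws agree when $n_K=0$.

Agreement at the other allowed values of $n_K$ imposes $\tau-1$ homogeneous linear equations on the $\tau+1$ numbers $H_m(1)$. The solution space contains the constants and has dimension at least two. Add a small nonconstant solution to the constant $1/2$. The resulting receipt has $I=0$ in Equation (11). □

**Proof of Proposition 3.** Put $\alpha_k=1-2\beta_k$. The counted bits have means $\theta_k=\frac12+\alpha_k(p_k-\frac12)$.

Suppose $h(x)=h(x')$ for distinct $x,x'$ in the same half interval. Take $K=2$ and unequal $\alpha_1,\alpha_2$ close to one. Use $\alpha_1<\alpha_2$ for the upper half and the reverse for the lower half. Set
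$$p_k=\tfrac12+(x-\tfrac12)/\alpha_k,\qquad q_k=\tfrac12+(x'-\tfrac12)/\alpha_k .$$
Both vectors are ordered and lie in $(0,1)^2$. Every batch has law $h(x)$ under both. The ratios $p_1/p_2$ and $q_1/q_2$ are at least one. They differ because they are values of an injective fractional-linear map. Choosing $r_2/r_1$ strictly between them gives different optima.

Conversely, suppose $h$ is injective on both halves. Let $p,q$ give the same laws, with counted means $\theta,\theta'$. Equation (2) does not require order. Comparing its leading coefficients in a nonconstant coordinate gives $|\theta_i-\theta_j|=|\theta'_i-\theta'_j|$ for all $i,j$. Thus $\theta'=\psi(\theta)$ for a single isometry $\psi$ of the line.

If $\theta$ is nonconstant, Equation (2) gives $h\circ\psi=h$. So $\psi$ is the identity or a reflection about a point of $(0,1)$. Injectivity on the halves forces that point to be $1/2$. Hence $q=p$ or $q=1-p$. In the second case, order makes both vectors constant.

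If $\theta$ is constant, so is $\theta'$, and their values have the same image under $h$. Either these values are equal, giving $q=p$, or they lie strictly on opposite sides of $1/2$. In the second case, order makes $1/\alpha_k$ both nonincreasing and nondecreasing, so $p$ and $q$ are constant. Constant vectors have optimum $K$, so the optima agree in every case. □

**Proof of Proposition 4.** For the lower bounds, form $q$ by raising only $p_{s+1}$ to a fixed point of $(\mu_s/r_{s+1},\,p_s)$. Then $q\in\Theta_r$ has optimum $s+1$. Let $P\ge P'$ be a batch's no-survivor probabilities under $p$ and $q$. Its KL divergence is at most $P\log(P/P')=Cn_{s+1}P$, while its cost is at least $n_{s+1}\Delta_{s+1}$.

Information against $q$ therefore costs at least $c/P$ per unit. We always have $P\le(1-p_K)^\tau$. In either restricted menu, every batch containing arm $s+1$ has $P\le(1-p_{s+1})^\tau$. This proves all three lower bounds.

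For the upper bound, let $j$ range over $s$ and its neighbors. Use the batch with one candidate from $j$ and $\tau-1$ from $K$. Let $P_j,P'_j$ be its no-survivor probabilities under $p$ and an arbitrary alternative $q$. By unimodality, some neighbor $j$ has $q_j>\mu_s/r_j>p_j$. Since $q_s=p_s$,
$$\frac{P'_j/P_j}{P'_s/P_s}=\frac{1-q_j}{1-p_j}\le\zeta$$
for a constant $\zeta\in(0,1)$ depending only on $r$ and $p$.

For some $k\in\{j,s\}$, the ratio $P'_k/P_k$ therefore lies outside $(\sqrt\zeta,1/\sqrt\zeta)$. That batch has KL divergence at least
$$\big(\sqrt{P_k}-\sqrt{P'_k}\big)^2\ge c\,(1-p_K)^\tau .$$
Giving each of these at most three batches the weight $c^{-1}(1-p_K)^{-\tau}$ is feasible in Equation (9). Each batch costs at most $\tau$. □
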